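# Local convergence of SQP methods for MPECs: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fletcher, Leyffer, Ralph and Scholtes state that Sequential Quadratic Programming (SQP) converges quadratically near a strongly stationary point of a Mathematical Program with Equilibrium Constraints (MPEC) in two cases: when the starting point is complementary, and when all subproblems are consistent. We give a short, self-contained proof. It assumes MPEC-LICQ, a second order sufficient condition, a positive multiplier in each bi-active pair, and a QP solver that returns a linearly independent basis.

The first case is proved in full, with the usual choice of a nearby QP solution. The second is proved whenever the variables and the multipliers of the general constraints stay in a fixed neighbourhood of their optimal values. Two examples show that this condition cannot be dropped: the second statement is false if only the starting point is required to be near the solution.

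**Keywords:** SQP, MPEC, complementarity constraints, quadratic convergence, basic multiplier.

**AMS-MSC:** 90C30, 90C33, 90C55, 49M37, 65K10.

## 1 Introduction

The subject of this paper is the MPEC

$$\text{minimize } f(z)\quad\text{subject to}\quad c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\quad 0\le x\perp y\ge0, \tag{1.1}$$

where $z=(z_0,x,y)$ and $x,y\in\mathbb R^p$. It can be passed to an SQP solver as the nonlinear program (NLP)

$$\text{minimize } f(z)\quad\text{subject to}\quad c_{\mathcal E}(z)=0,\quad c_{\mathcal I}(z)\ge0,\quad x\ge0,\quad y\ge0,\quad -x^Ty\ge0. \tag{1.2}$$

The Mangasarian–Fromovitz constraint qualification fails at every feasible point of (1.2), so the classical theory of SQP does not apply.

Fletcher, Leyffer, Ralph and Scholtes [4] state two theorems on quadratic convergence for (1.2), both numbered 5.1 in their report. The first assumes a complementary iterate near the solution. Its proof compares the subproblems with those of a relaxed NLP. The second assumes that all subproblems are consistent. Its proof passes through a family of reduced NLPs, one for each basis. Both rely on classical convergence theorems for these auxiliary problems.

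Other analyses known to us change the method. Anitescu [1] uses an elastic mode, and Luo, Pang and Ralph [7] work on one smooth piece at a time. Nurkanović [8] keeps the complementarity constraints in the subproblems. Fischer [3] and Wright [11] modify SQP for general degenerate NLPs.

We treat the unmodified method, under assumptions [A1]–[A5] below, which follow from those of [4]. Theorem 4.2 is the first theorem of [4]. Theorem 4.1 is the second, with "near a solution" made precise: the variables and the multipliers of $c$ must eventually stay in a fixed neighbourhood of their optimal values. Nothing is required of the other multipliers. Without such a condition the second theorem is false, as Section 5 shows.

The proof consists of one estimate and one identity. The estimate covers all bases at once, except those of an exceptional kind. The identity shows that exceptional bases occur only finitely often. No convergence or stability theorem is quoted.

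Several ideas are borrowed. The basic multiplier, and the observation that a full basis produces exact complementarity, come from [4]. Lemma 4.1 adapts the standard normalization argument for error bounds of KKT systems, see Bonnans [2], Hager and Gowda [5], and Izmailov and Solodov [6]. Deducing rates of convergence from such a bound follows [2].

Section 2 gives a motivating example, and Section 3 collects the optimality conditions. Section 4 contains the convergence proof and Section 5 the counterexamples.

We write the constraints of (1.2) as $h=(c,x,y,-x^Ty)$, with multipliers $\mu=(\lambda,\nu_x,\nu_y,\xi)$ and Lagrangian $L=f-\mu^Th$. Gradients are columns, and a star denotes evaluation at the solution. We put $a_i=\nabla h_i(z^*)$, $W=\nabla^2_zL$ and $\widehat W=\nabla^2(f-\lambda^Tc)$, so that

$$d^TWd=d^T\widehat Wd+2\xi\,d_x^Td_y .$$

A point is *complementary* if $x,y\ge0$ and $x^Ty=0$.

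## 2 A motivating example

Minimize $x+\frac12(y-1)^2$ subject to $0\le x\perp y\ge0$. The solution is $(0,1)$, and $\xi^*=0$ is a multiplier of the complementarity constraint.

Start SQP at $(\epsilon,1-\delta)$ with $\xi=0$ and small $\epsilon,\delta>0$. The linearized complementarity constraint prevents $y$ from increasing. The step therefore goes to $(0,1-\delta)$, with new multiplier $\xi=\delta/\epsilon$. The next step reaches the solution.

Thus a single step can throw $\xi$ arbitrarily far from $\xi^*$, however good the starting point is. For this reason we do not assume that $\xi$ stays near $\xi^*$. The same step also sets $x=0$, and this is what prevents it from recurring.

## 3 Optimality conditions and the basic multiplier

We use the notions of [4, 10]. Let $z^*$ be feasible, and let $\mathcal D=\{j:x_j^*=y_j^*=0\}$ be the set of bi-active indices.

**Definition 3.1** *The point $z^*$ is* strongly stationary *if there are multipliers with*

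$$\nabla f^*-\nabla c^*\lambda^*=(0,\alpha^*,\beta^*),\qquad \lambda^*_{\mathcal I}\ge0,\qquad \lambda_i^*c_i^*=\alpha_j^*x_j^*=\beta_j^*y_j^*=0,$$

*and $\alpha_j^*,\beta_j^*\ge0$ for $j\in\mathcal D$.*

Let $T$ be the cone of directions $s$ such that

- $\nabla c_i^{*T}s=0$ for $i\in\mathcal E$, and $\nabla c_i^{*T}s\ge0$ for active $i\in\mathcal I$;
- $s_{x,j}=0$ if $y_j^*>0$, and $s_{y,j}=0$ if $x_j^*>0$;
- $s_{x,j},s_{y,j}\ge0$ for $j\in\mathcal D$.

Strong stationarity gives $\nabla f^{*T}s\ge0$ on $T$.

**Assumptions 3.1**

**[A1]** *$f$ and $c$ have Lipschitz continuous second derivatives near $z^*$.*

**[A2]** *(MPEC-LICQ) The gradients of the active $c_i$, including the equalities, and of the active bounds on $x$ and $y$ are linearly independent at $z^*$.*

**[A3]** *(MPEC-SOSC) $z^*$ is strongly stationary, and $s^T\widehat W^*s>0$ for all nonzero $s\in T$ with $\nabla f^{*T}s=0$.*

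**[A4]** *For each $j\in\mathcal D$, at least one of $\alpha_j^*,\beta_j^*$ is positive.*

In [4], assumption [A4] also requires nonzero multipliers for the active $c_i$. We do not need this.

Exchanging the names of $x_j$ and $y_j$ changes neither (1.2) nor the method. With $\mathcal N=\{1,\dots,p\}\setminus\mathcal D$, we may therefore assume that

$$x^*=0,\qquad y_j^*>0\quad(j\in\mathcal N),\qquad \alpha_j^*>0\quad(j\in\mathcal D).$$

The *basic multiplier* $\mu^*=(\lambda^*,\nu_x^*,\nu_y^*,\xi^*)$ of [4] is given by

$$\xi^*=\max\Big\{0,\ \max_{j\in\mathcal N}\frac{-\alpha_j^*}{y_j^*}\Big\},\qquad \nu_x^*=\alpha^*+\xi^*y^*,\qquad \nu_y^*=\beta^* .$$

It is a KKT multiplier of (1.2). Let $\mathcal J$ index the complementarity constraint and the bounds $x_j\ge0$ with $j\in\mathcal N$. By the choice of $\xi^*$, we have $\min_{i\in\mathcal J}\mu_i^*=0$.

**Lemma 3.1** *Let* [A1]–[A4] *hold.*

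*(a) If $\eta$ is supported on the active constraints and $\nabla h^*\eta=0$, then $\eta$ is a multiple of a vector whose components in $\mathcal J$ are all positive.*

*(b) Let $s\ne0$ satisfy $a_i^Ts\ge0$ for all active $i$, with equality if $i\in\mathcal E$ or $\mu_i^*\neq0$. Then $s^TW^*s>0$.*

**Proof.** (a) The gradient of $-x^Ty$ at $z^*$ is $-\sum_{j\in\mathcal N}y_j^*\nabla x_j$, and the other active gradients are independent by [A2]. So, up to scaling, there is exactly one linear dependence. Its coefficients are $1$ and $y_j^*$, $j\in\mathcal N$.

(b) From $s_x\ge0$ and $-y^{*T}s_x\ge0$ we get $s_{x,j}=0$ for $j\in\mathcal N$. For $j\in\mathcal D$ the same holds because $\nu_{x,j}^*>0$. Thus $s_x=0$, $s\in T$ and $\nabla f^{*T}s=\sum_i\mu_i^*a_i^Ts=0$. By [A3], $s^TW^*s=s^T\widehat W^*s>0$. □

## 4 Local convergence of SQP methods

At the iterate $(z,\mu)$, SQP forms the subproblem

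$$\text{(QP)}\qquad \underset{d}{\text{minimize}}\ \ \nabla f(z)^Td+\tfrac12d^TW(z,\mu)d\quad\text{subject to}\quad \ell_{\mathcal E}=0,\quad \ell_i\ge0\ \ (i\notin\mathcal E),$$

where $\ell=h(z)+\nabla h(z)^Td$. A *step* moves to $(z^+,\mu^+)$, where $z^+=z+d$ and $(d,\mu^+)$ is a KKT point of (QP). That is, $d$ is feasible, $\mu_i^+\ge0$ for $i\notin\mathcal E$, and

$$\nabla f(z)+W(z,\mu)d=\nabla h(z)\mu^+,\qquad \mu_i^+\ell_i=0\ \text{ for all } i. \tag{4.1}$$

After one step, $x,y\ge0$ and $\xi\ge0$. We take starting points to satisfy these inequalities too.

The last constraint of (QP) reads

$$y^Tx^++x^Ty^+\le x^Ty. \tag{4.2}$$

The first equation of (4.1) says that $\nabla f(z)+\widehat W(z,\lambda)d-\nabla c(z)\lambda^+$ has the form $(0,\alpha,\beta)$, with

$$\nu_x^+=\alpha+\xi^+y+\xi d_y,\qquad \nu_y^+=\beta+\xi^+x+\xi d_x. \tag{4.3}$$

As in [4], we make one assumption on the solver.

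**[A5]** *The constraints of* (QP) *with $\mu_i^+\ne0$ have linearly independent gradients.*

Assumptions [A1]–[A5] are in force throughout this section. Errors are measured by

$$e=\|z-z^*\|+\|\mu-\mu^*\|,\qquad \hat e=\|z-z^*\|+\|\lambda-\lambda^*\|,$$

and $e^+,\hat e^+$ are their values after the step. Constants in $O(\cdot)$ depend only on the problem.

### 4.1 Regular steps

Call a step *regular* if $\min_{i\in\mathcal J}\mu_i^+=0$. In the next lemma the multipliers need not be near $\mu^*$.

**Lemma 4.1** *There are $r,C>0$ with the following property. Let $z$ and $z^+=z+d$ lie within $r$ of $z^*$, let $d$ be feasible in* (QP)*, and let $\mu,\mu^+$ be any vectors satisfying (4.1) and $\min_{i\in\mathcal J}\mu_i^+=0$. Then*

$$e^+\le C\,\|d\|\,e. \tag{4.4}$$

**Proof.** Otherwise there is a sequence of such data with $z,z^+\to z^*$, $e^+>0$ and $\|d\|e=o(e^+)$. Then also $\|d\|^2\le\|d\|(e+e^+)=o(e^+)$. Along a subsequence,

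$$(z^+-z^*,\ \mu^+-\mu^*)/e^+\to(s,\eta)\ne0 .$$

By (4.1) and Taylor's theorem,

$$\nabla h(z)(\mu^+-\mu^*)=\nabla_zL(z^+,\mu^*)+O(\|d\|^2+\|d\|e),\qquad \ell=h(z^+)+O(\|d\|^2).$$

An inactive constraint eventually has $\ell_i>0$, so $\mu_i^+=0$ and $\eta_i=0$. Dividing the two expansions by $e^+$ gives

$$\nabla h^*\eta=W^*s,\qquad \ell_i/e^+\to a_i^Ts\quad\text{for active } i .$$

Suppose that $s\neq0$. Then $e^+\to0$, so $\mu^+\to\mu^*$. Let $i$ be active, so that $a_i^Ts\ge0$. If $i\in\mathcal E$ or $\mu_i^*\ne0$, then eventually $\ell_i=0$, and so $a_i^Ts=0$. If $\mu_i^*=0$, then dividing $\mu_i^+\ell_i=0$ by $(e^+)^2$ gives $\eta_ia_i^Ts=0$. Hence $s^TW^*s=\sum_i\eta_ia_i^Ts=0$, contrary to Lemma 3.1(b).

Thus $s=0$ and $\nabla h^*\eta=0$. Both $\mu^+$ and $\mu^*$ have minimum zero over $\mathcal J$, so $\min_{\mathcal J}\eta_i\le0\le\max_{\mathcal J}\eta_i$. Lemma 3.1(a) now gives $\eta=0$, a contradiction. □

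Reduce $r$ so that $4Cr\le1$. Then (4.4) implies $e^+\le e/2$.

### 4.2 Local convergence without exact complementarity

Call a step *full* if $\xi^+>0$ and $\nu_{x,j}^+>0$ for all $j$. Put $M=2\xi^*+4$.

**Lemma 4.2** *After reducing $r$, every step with $\hat e,\hat e^+\le r$ has the following properties.*

*(a) If $x^Ty=0$, then $x^+=0$.*

*(b) If the step is full, then $x\ne0$ and $x^+=0$.*

*(c) If the step is not full, then $\xi^+\le\max\{\xi,M\}-1$. If in addition $\xi<M$, then the step is regular.*

**Proof.** By its definition, $\alpha=\alpha^*+O(r)$. So for small $r$ we have $\alpha_j>Mr$ for $j\in\mathcal D$, and $y_j\ge y_j^*/2$ for $j\in\mathcal N$. We use (4.3) in the form

$$\nu_{x,j}^+=\alpha_j+(\xi^+-\xi)y_j+\xi y_j^+ . \tag{4.5}$$

(a) If $y_j>0$, then $x_j^+=0$ by (4.2). If $y_j=0$, then $j\in\mathcal D$ and $\nu_{x,j}^+\ge\alpha_j>0$, so again $x_j^+=0$.

(b) Complementary slackness gives $x^+=0$. If $x=0$, then the gradient of (4.2) is a combination of the gradients of the bounds on $x^+$, contrary to [A5].

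(c) If $\xi^+=0$, both claims are clear. Otherwise $\nu_{x,j}^+=0$ for some $j$. If $j\in\mathcal N$, the step is regular, and for small $r$

$$\xi^+=-\frac{\alpha_j+\xi d_{y,j}}{y_j}\le\xi^*+O(r)(1+\xi)\le\xi^*+1+\frac\xi2=\frac{M+\xi}{2}-1 .$$

If $j\in\mathcal D$, then (4.5) gives $(\xi-\xi^+)y_j\ge\alpha_j>Mr$. Since $0\le y_j\le r$, we get $\xi^+<\xi-M$. This proves the bound, and it is impossible when $\xi<M$. □

We now fix $r$. Assumption [A7] of [4] says that all subproblems are consistent. Its local form is the following.

**[A7′]** *A step is taken at every iteration, and $\hat e^{(k)}\le r$ for all large $k$.*

**Theorem 4.1** *Let* [A1]–[A5] *and* [A7′] *hold. Then $(z^{(k)},\mu^{(k)})$ converges Q-quadratically to $(z^*,\mu^*)$, and $z^{(k)}$ converges Q-superlinearly to $z^*$.*

**Proof.** Discard the iterates before $\hat e^{(k)}\le r$ holds for good. A full step needs $x\ne0$ and produces $x=0$, and $x=0$ then persists, by Lemma 4.2(a,b). So at most one step is full.

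By Lemma 4.2(c), the later steps reduce $\xi$ by at least one until $\xi\le M-1$, and then keep it in that range. From that point on, every step is regular.

Lemma 4.1 now gives $e^+\le e/2$, so $e\to0$. Since $\|d\|\le e+e^+\le2e$, it also gives $e^+\le2Ce^2$. Finally, (4.4) yields

$$\|z^+-z^*\|\le Ce\,\big(\|z-z^*\|+\|z^+-z^*\|\big),$$

so $\|z^+-z^*\|\le2Ce\,\|z-z^*\|$ once $Ce\le\frac12$. □

### 4.3 Local convergence with exact complementarity

We now show that a complementary start near the solution secures [A7′]. If $z$ is complementary, then (4.2) and the bounds give, for every feasible $d$,

$$y^Tx^+=x^Ty^+=0,\qquad d_x^Td_y=x^{+T}y^+\ge0. \tag{4.6}$$

If $z$ is also near $z^*$, then $x_j=x_j^+=0$ for $j\in\mathcal N$.

**Lemma 4.3** *There is $r'\in(0,r]$ such that every step from a complementary point with $\hat e\le r'$ and $\|z^+-z^*\|\le r'$ satisfies $x^+=0$ and $\hat e^+\le\hat e/2$.*

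**Proof.** For small $r'$, the multipliers in $\mu^+$ of the constraints inactive at $z^*$ vanish. By (4.3), $\beta_j=0$ for $j\in\mathcal N$. Hence

$$\nabla c(z)\lambda^++(0,\alpha,\beta)=\nabla f(z)+\widehat Wd=\nabla f^*+O(r'),$$

and the left side involves only the gradients listed in [A2], evaluated at $z$. So $\lambda^+=\lambda^*+O(r')$. For small $r'$, Lemma 4.2(a) applies and gives $x^+=0$.

Keep $z,\lambda,d,\lambda^+$, and hence $\alpha,\beta$, but change the other multipliers. Replace $(\nu_x,\nu_y,\xi)$ by $(\nu_x^*,\nu_y^*,\xi^*)$, so that $e=\hat e$. Redefine $\nu_x^+,\nu_y^+$ by (4.3), taking the least $\xi^+\ge0$ for which $\nu_{x,j}^+\ge0$ for all $j\in\mathcal N$. Then $\min_{\mathcal J}\mu_i^+=0$, and the first equation of (4.1) holds.

Complementary slackness also holds. The bounds on $x^+$ and the constraint (4.2) are active. If $y_j^+>0$, then $x_j=d_{x,j}=0$ by (4.6), so $\nu_{y,j}^+=\beta_j$ keeps its value zero.

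Lemma 4.1, which imposes no further sign conditions, gives $\hat e^+\le e/2=\hat e/2$. □

**Lemma 4.4** *For every $\rho>0$ there is $\epsilon>0$ such that, at any complementary point with $\hat e\le\epsilon$ and any $\xi\ge0$,* (QP) *has a local minimizer with $\|z^+-z^*\|<\rho$.*

**Proof.** Let $q(s)=\nabla f^{*T}s+\frac12s^T\widehat W^*s$. On the compact set of unit vectors $s\in T$ with $s^T\widehat W^*s\le0$, the slope $\nabla f^{*T}s$ is positive by [A3]. So, after reducing $\rho$, we have $q(s)>0$ for $s\in T$ with $0<\|s\|\le\rho$.

Take any sequence of complementary points with $\hat e\to0$ and $\xi\ge0$. By [A2], the equations

$$\ell_i=0\ \ (c_i\text{ active}),\qquad x^+=0,\qquad y_j^+=0\ \ (j\in\mathcal D)$$

have solutions $z^+\to z^*$. These are eventually feasible in (QP), and their objective values tend to zero by (4.6).

Now minimize the objective over the feasible points with $\|z^+-z^*\|\le\rho$. The term $\xi d_x^Td_y$ is nonnegative by (4.6). Hence any limit point $s$ of $z^+-z^*$ for these minimizers satisfies $s\in T$ and $q(s)\le0$, and so $s=0$. The minimizers are thus eventually interior to the ball. □

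The constraints of (QP) are linear, so such a minimizer is a KKT point. By Carathéodory's theorem it has multipliers satisfying [A5].

Since (QP) may be nonconvex and have remote KKT points, a local theorem must say which one is taken, cf. [2, 9] and the lemma on local minimizers in [4, §5.1].

**Theorem 4.2** *Let* [A1]–[A5] *hold. There is $\epsilon>0$ with the following property. Let $z^{(0)}$ be complementary with $\hat e^{(0)}\le\epsilon$. Let the solver return a KKT point with $\|z^+-z^*\|\le r'$ whenever one exists, or else always return a shortest KKT step. Then SQP is well defined and all iterates are complementary. Moreover, $(z^{(k)},\mu^{(k)})\to(z^*,\mu^*)$ Q-quadratically and $z^{(k)}\to z^*$ Q-superlinearly.*

**Proof.** Take $\epsilon\le r'/3$ from Lemma 4.4 with $\rho=r'/3$. At a complementary point with $\hat e\le\epsilon$ there is a KKT step with $\|z^+-z^*\|<r'/3$, and hence with $\|d\|\le2r'/3$. Under either rule, the step taken has $\|z^+-z^*\|\le r'$.

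By Lemma 4.3 the new point is again complementary, with $\hat e^+\le\epsilon$. By induction [A7′] holds, and Theorem 4.1 applies. □

### 4.4 Discussion of proofs

Assumption [A7′] is necessary for the conclusion of Theorem 4.1, since every sequence converging to $(z^*,\mu^*)$ satisfies it. It also follows from a good starting point together with the bound on the step size that is customary in local SQP theory [6].

**Corollary 4.1** *Let* [A1]–[A5] *hold, and put $\delta=\min\{1,r'/3\}$. If an SQP sequence has $e^{(0)}\le\delta$ and $\|d\|+\|\lambda^+-\lambda\|\le\delta$ at every step, then the conclusions of Theorem 4.1 hold.*

**Proof.** While the steps are regular, $e\le\delta$ by Lemma 4.1. The first step that is not regular, if there is one, has $\xi<M$ and $\hat e^+\le2\delta$. By Lemma 4.2 it is full and gives $x^+=0$. Lemma 4.3 then keeps $\hat e\le2\delta$. So [A7′] holds. □

If $\mathcal D=\emptyset$, it suffices in Theorem 4.1 that $z^{(k)}$ eventually stay within $r$ of $z^*$. In that case every step is regular or full, and neither Lemma 4.1 nor Lemma 4.2(a,b) uses any information on $\lambda$.

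## 5 Discussion of assumptions

The two examples below show that [A7′] cannot be replaced by consistency. Both satisfy all assumptions of the second theorem of [4], including its stronger form of [A4]. Both start arbitrarily near $(z^*,\mu^*)$. In both, every subproblem has a unique stationary point $d$, so no other choice of step is available.

| Example | QPs consistent | $z^{(k)}$ stays near $z^*$ | Outcome |
|---|---|---|---|
| 5.1 | yes | no | convergence to another solution |
| 5.2 | yes | yes | no Q-superlinear rate, $\xi^{(k)}$ unbounded |

### 5.1 A consistent subproblem with a remote solution

Let $\varphi(w)=w^2(1+w)^2$, and consider

$$\text{minimize } x+y\quad\text{subject to}\quad y-1-\varphi(w)=0,\quad 0\le x\perp y\ge0 .$$

The point $(w,x,y)=(0,0,1)$ satisfies [A1]–[A4], with $\lambda^*=\alpha^*=1$ and $\xi^*=0$. For small $t>0$, start from

$$w=x=t,\qquad y=1+\varphi(t)-(1+t)\varphi'(t),\qquad \mu=\mu^* .$$

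The linearized equality is $y^+=y+\varphi'(t)(w^++1)$. So (4.2) becomes $yx^++t\varphi'(t)(w^++1)\le0$, which forces $w^+\le-1$.

Up to a constant, the objective is $x^++\varphi'(t)w^++\frac12\varphi''(t)(w^+-t)^2$. It increases in $x^+$, and it decreases in $w^+$ for $w^+\le-1$. The step therefore goes to $(-1,0,y)$, with $\lambda^+=(1+t)\varphi''(t)/\varphi'(t)>0$.

The next subproblem forces $x^+=0$ and $y^+=1$, and its objective is $\lambda^+(w^++1)^2$ plus a constant. So SQP reaches the different solution $(-1,0,1)$, with $\lambda=1$, and stays there.

The first step uses the full basis in the sense of [4]. It violates the estimate (5.11) of [4] for such steps, and this locates an error in the argument there.

### 5.2 Primal convergence without a superlinear rate

Consider

$$\begin{array}{ll}\text{minimize}&2y+3(u+v)+2(u^2+v^2)\\ \text{subject to}&x+y+u+v-1=0,\quad 0\le x\perp y\ge0,\quad 0\le u\perp v\ge0 .\end{array}$$

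At $z^*=(x,y,u,v)=(0,1,0,0)$ we have $\lambda^*=\xi^*=2$, and both bi-active multipliers equal $1$. Assumptions [A1]–[A4] hold, and no nonzero direction in $T$ has zero slope. Put

$$P(t)=(t,\,1-t,\,0,\,0),\qquad Q(t)=(0,\,1-t,\,t/2,\,t/2).$$

**Proposition 5.1** *For small $t>0$, SQP started at $(P(t),\mu^*)$ generates*

$$P(t),\ Q(t),\ P(t'),\ Q(t'),\ \dots,\qquad t'=\frac{t^2}{4(1-t)} .$$

*Each subproblem has exactly one KKT point, and* [A5] *holds. The sequence $z^{(k)}$ converges to $z^*$, but not Q-superlinearly, and $\xi^{(k)}$ is unbounded.*

**Proof.** Write $z^+=(X,Y,U,V)$ and $\sigma=U+V$, and eliminate $Y=1-X-\sigma$. At either kind of point, the objective of (QP) is, up to a constant,

$$\Phi=-2X+\sigma+2(U^2+V^2)+\xi\big[(X-x)(t-X-\sigma)+(U-u)(V-v)\big].$$

The feasible sets are nonempty and compact, so KKT points exist.

*From $P(t)$, with $0\le\xi\le3$.* Constraint (4.2) is $(1-2t)X\le t(\sigma-t)$. On the feasible set, $t\le\sigma\le1$ and $X\le t$. Hence $|\Phi_X|\le5$ and $\Phi_U,\Phi_V\ge1$.

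If $\sigma>t$, decrease a positive one of $U,V$ at unit rate, and decrease $X$ at rate $t/(1-2t)$ if $X>0$. This is a feasible descent direction. So a KKT point has $\sigma=t$ and $X=0$. On that segment $\Phi$ is a constant minus $(4-\xi)UV$, which forces $U=V=t/2$.

Thus $z^+=Q(t)$. The $u$ and $y$ rows of (4.1) give

$$\lambda^+=3+2t+\tfrac12\xi t,\qquad \xi^+=\frac1t+2+\tfrac32\xi .$$

*From $Q(t)$, with $\xi=1/t+O(1)$.* Constraint (4.2) is $(1-t)X+t\sigma/2\le t^2/4$. On the feasible set, $X=O(t^2)$ and $Y>0$. Hence $\Phi_X\le-1+O(t)$ and $\Phi_U,\Phi_V\ge\frac12+O(t)$. So a KKT point has $U=V=0$ and $X=t'$.

Thus $z^+=P(t')$. The $y$ and $x$ rows of (4.1) give

$$\lambda^+=2+\xi t'=2+O(t),\qquad \xi^+=\frac{\lambda^+-\xi(t-t')}{1-t}=1+O(t).$$

In particular $0\le\xi^+\le3$, so the cycle repeats.

In both steps the active gradients are linearly independent, so the multipliers are unique and [A5] holds. Finally, $\|Q(t)-z^*\|/\|P(t)-z^*\|=\sqrt3/2$ for every $t$. □

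Here $\lambda^{(k)}$ accumulates at both $2$ and $3$. So when there are bi-active indices, the condition on $\lambda$ in [A7′] is needed even if $z^{(k)}$ is known to converge.

## 6 Conclusions

Under [A1]–[A5], SQP applied to (1.2) converges quadratically whenever $(z^{(k)},\lambda^{(k)})$ eventually stays in a fixed neighbourhood of $(z^*,\lambda^*)$. This is guaranteed for a nearby complementary starting point if the solver takes the nearby QP solution. Both results follow from the estimate (4.4) and the identity (4.5).

Consistency of the subproblems alone does not suffice. The examples suggest that a solver should treat a large change in $(z,\lambda)$ near a solution as it treats an inconsistent subproblem. We have not analysed such a safeguard.
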